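# The Limits of Low-pass Filtering in Differentially Private Convex Optimization: Exponents 6/5 and 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering the privatized gradients of DPSGD costs no privacy, and the analysis of DOPPLER (Zhang et al., 2024a) credits it with a constant-factor gain. We study how large the gain can be on smooth convex objectives. Let the noise level $\rho\propto\sqrt{d\ln(1/\delta)}/(N\epsilon)$ be small, and measure the mean squared gradient norm over the second half of the run. Constant-stepsize DPSGD has worst-case error of order $\rho$.

We show that DOPPLER with an explicit first-order filter attains $\rho^{6/5}$. This is optimal among filters of any order with nonnegative weights and a doubling step response. Without DOPPLER's start-up correction, a filter with signed weights attains $\rho^{4/3}\ln^{2/3}(1/\rho)$. No time-invariant linear filter beats $\rho^{4/3}$, even if the final model is an arbitrary function of all privatized gradients. This last bound needs at least logarithmic dimension. It concerns unclipped gradients, and extends to objectives with bounded gradients when the filter keeps gradients bounded on quadratics.

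## 1 Introduction

Differentially private (DP) optimizers add fresh noise to every gradient (Abadi et al., 2016). Zhang et al. (2024a) observed that this noise is white while the gradient varies slowly, and proposed DOPPLER, which passes the privatized gradients through a linear filter. Their bound for smooth objectives has the same rate as that of DPSGD, with a constant that depends on the filter. They leave the best filter undetermined, and note that high orders are expensive in memory.

Two questions follow. Can a filter change the *rate*? If so, how far, and at what order? We address both for smooth convex objectives. Errors below are worst-case squared gradient norms in units of $L\Delta$, with $\rho$ as in (2). Our **contributions** are the following.

- **A polynomial gain:** DOPPLER with a suitable first-order filter has error $O(\rho^{6/5})$ over the second half of the run (Theorem 1). Constant-stepsize DPSGD has error $\Theta(\rho)$ in the same setting.
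- **The limit of averaging:** Every filter with nonnegative weights and a fixed doubling constant has error $\Omega(\rho^{6/5})$ in this measure (Theorem 2). This includes all nonincreasing nonnegative weights, so higher orders gain at most a constant in that class.
- **The gain from signed weights:** Without the start-up correction, a stable third-order filter has error $O(\rho^{4/3}\ln^{2/3}(1/\rho))$ (Theorem 3).
- **The limit of time-invariant filtering:** For unclipped gradients in dimension $\Omega(\ln(1/\rho))$, every time-invariant filter has error $\Omega(\rho^{4/3})$ (Theorem 4). The filter may be unstable or of infinite order, and the output rule is arbitrary. Under a non-divergence condition, the bound also holds with bounded gradients.

Multi-stage methods reach gradient norm $\tilde O(\sqrt{L\Delta}\,\rho)$ from the same noisy gradients (Foster et al., 2019), which corresponds to exponent 2. Thus our upper bounds are not the best rates for private convex optimization. Together with the lower bounds, they identify how much of the gap between exponents 1 and 2 a fixed filter can close.

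## 2 Preliminaries

### 2.1 Notations & assumptions

We minimize $F(x)=\frac1N\sum_i f(x;\xi_i)$ over $\mathbb R^d$, starting from $x_0$.

**A1 (Smoothness and convexity).** $F$ is convex and $L$-smooth, and $F(x_0)-\inf F\le\Delta$.

**A2 (Bounded variance).** $\mathbb E_\xi\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma_{\rm SGD}^2$ for all $x$.

**A3 (Bounded gradient).** $\|\nabla f(x;\xi)\|\le G$ for all $x,\xi$.

To avoid rounding, the number of steps $T$ is a multiple of 4. Our error measure is
$$\mathrm{Err}(F)=\frac2T\sum_{t=T/2}^{T-1}\mathbb E\|\nabla F(x_t)\|^2 .$$

### 2.2 DPSGD with a linear filter

A filter has weights $\kappa_0,\kappa_1,\dots$ and step response $S_t=\sum_{\tau\le t}\kappa_\tau$. We study
$$g_t=\nabla F(x_t)+w_t,\qquad x_{t+1}=x_t-\eta\,q_t\sum_{\tau=0}^t\kappa_\tau g_{t-\tau},\tag{1}$$
where $\eta>0$. The noise $w_t$ is the sampling error of a batch of size $B$ plus an independent $\mathcal N(0,\sigma_{\rm DP}^2I_d)$ vector.

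The *corrected* recursion has $q_t=1/S_t$. Under A3 with clipping threshold $C\ge G$, it is exactly Algorithm 2 of Zhang et al. (2024a). The *time-invariant* recursion has $q_t=1$, and is the one treated in their convergence proof. When A3 is not assumed, we study (1) as written, without clipping.

We use the calibration $\sigma_{\rm DP}^2=c_{\rm DP}C^2T\ln(1/\delta)/(N\epsilon)^2$. For suitable absolute constants $c_{\rm DP},c'_{\rm DP}$, it makes the clipped and noised gradients $(\epsilon,\delta)$-DP whenever $\epsilon<c'_{\rm DP}B^2T/N^2$ (Abadi et al., 2016). The noise level
$$\rho:=\sqrt{\frac{d\sigma_{\rm DP}^2}{TL\Delta}}=\frac{C\sqrt{c_{\rm DP}\,d\ln(1/\delta)}}{N\epsilon\sqrt{L\Delta}}\tag{2}$$
does not depend on $T$. In all our lower bounds every sample has the same loss $F$, so $\sigma_{\rm SGD}=0$.

### 2.3 Related work

**Filtering in DP training:** DOPPLER was followed by Kalman and spectral variants (Zhang et al., 2024b; Shin et al., 2025). Choquette-Choo et al. (2024) give frequency-domain bounds for linear regression with correlated noise, which changes the privacy mechanism itself. Without restrictions on the optimizer, near-optimal convex stationarity rates follow from recursive regularization (Allen-Zhu, 2018; Foster et al., 2019; Arora et al., 2023).

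**Control theory for optimization:** The closest earlier results concern noise amplification versus linear convergence on strongly convex problems (Van Scoy and Lessard, 2021; Mohammadi et al., 2022). Arjevani and Shamir (2016) and Ugrinovskii et al. (2023) prove noiseless lower bounds for time-invariant methods. Here there is no strong convexity, the horizon is finite, and the filter may depend on the horizon and the noise level.

**Borrowed techniques:** Theorem 1 averages past tangent planes, a time-domain form of the multipliers of Zames and Falb (1968); see also Lessard et al. (2016). Theorem 3 uses the regularization of Nesterov (2012). Theorem 4 uses the slit-plane view of gain margins (Tannenbaum, 1980) and the Chebyshev argument of Nemirovski (1992). It also alters the objective away from the iterates, in the spirit of Drori and Shamir (2020).

## 3 A closed-loop perspective

This section is heuristic and is not used in the proofs. Take $L=\Delta=1$.

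Suppose the optimizer needs about $T/K$ steps to react to a change in the gradient, and call $K$ its *bandwidth*. It averages the noise over that many steps, which leaves an error $K\rho^2$. Let its *gain* $\Gamma$ be the distance it travels under a constant unit gradient. A long gentle slope leaves an error $1/\Gamma$. DPSGD has $\Gamma\approx K$, so its error is at best $\rho$. A filter can make $\Gamma$ much larger than $K$, but it meets two obstacles.

**Overshoot.** An averaging filter never slows down on a constant slope. If the slope ends at a wall, the iterate runs into the wall for $T/K$ steps before it reacts. This costs $\Gamma/K^3$. Minimizing $K\rho^2+1/\Gamma+\Gamma/K^3$ gives $\rho^{6/5}$.

**Stability.** Signed weights allow braking. However, the loop must be stable for every curvature in $(0,1]$, and this forces $\Gamma\lesssim K^2$. Minimizing $K\rho^2+K^{-2}$ gives $\rho^{4/3}$.

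## 4 The proposed filter

The filter combines a small direct step with a large step along a slow average:
$$x_{t+1}=x_t-q_t(\gamma g_t+\beta\bar g_t),\qquad \bar g_{t+1}=(1-r)\bar g_t+rg_t,\qquad\bar g_0=0.\tag{3}$$
Put $\eta=\gamma+\beta$ and $\theta=\gamma/\eta$. Then (3) is (1) with
$$\kappa_0=\theta,\qquad \kappa_\tau=(1-\theta)r(1-r)^{\tau-1}\ \ (\tau\ge1),\qquad S_t=1-(1-\theta)(1-r)^t .$$
In DOPPLER's coefficients, $a_1=-(1-r)$, $b_0=\theta$ and $b_1=r-\theta$. We choose
$$K=\rho^{-4/5},\qquad\gamma=\frac{K}{LT},\qquad\beta=\frac{K^{3/2}}{LT},\qquad r=\frac{\sqrt K}{T}.\tag{4}$$

**Connection to momentum:** The form (3) is quasi-hyperbolic momentum (Ma and Yarats, 2019). The case $\theta=3/11$, $r=2/11$ is among the filters tested by Zhang et al. (2024a). What is new is the scaling (4) and its analysis.

## 5 Theoretical analysis

### 5.1 Averaging filters

Let $T_0=\max\{100\rho^{-8/5},\ \sigma_{\rm SGD}^2/(BL\Delta\rho^2)\}$. Below, $\rho_0,c,c'$ are positive absolute constants.

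**Theorem 1 (Convergence).** *Assume A1, A2, $\rho\le\rho_0$ and $T\ge T_0$. With parameters (4), both the corrected and the time-invariant recursion satisfy $\mathrm{Err}(F)=O(L\Delta\rho^{6/5})$.*

Filtering is post-processing. So under A3 with $C=G$, and with the calibration of Section 2.2, DOPPLER is $(\epsilon,\delta)$-DP and has error
$$O\Big((L\Delta)^{2/5}\Big(\frac{G\sqrt{d\ln(1/\delta)}}{N\epsilon}\Big)^{6/5}\Big).$$

**Definition 1.** A filter is *$M$-averaging* if $\kappa_0>0$, all $\kappa_\tau\ge0$, and $S_{2t+1}\le MS_t$ for all $t$.

Nonincreasing nonnegative weights with $\kappa_0>0$ are 2-averaging. This covers momentum, moving windows, their mixtures, and the filter of Theorem 1.

**Theorem 2 (Limit of averaging).** *For each $M\geq1$ there are $c_M,\rho_M>0$ with the following property. Let $\rho\le\rho_M$ and $G^2\ge L\Delta$. For every $d,T,\eta$ and every $M$-averaging filter, corrected or time-invariant, some instance satisfying A1–A3 has*
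$$\mathrm{Err}(F)\ge c_ML\Delta\rho^{6/5}.$$
*For DPSGD, that is $\kappa=(1,0,0,\dots)$, the bound improves to $cL\Delta\rho$.*

### 5.2 General time-invariant filters

**Theorem 3 (Signed weights).** *Assume A1, A2, $\rho\le\rho_0$ and $T\ge T_0$. There are a stepsize and a stable unit-gain filter of order at most three, depending only on $L,\rho,T$, for which the time-invariant recursion satisfies*
$$\mathrm{Err}(F)=O\big(L\Delta\rho^{4/3}\ln^{2/3}(1/\rho)\big).$$

**Definition 2.** A recursion is *$G$-tame* if $\mathbb E\|\nabla F(x_t)\|^2\le G^2/4$ for all $t<T$ and all quadratics $F$ satisfying A1, with $\sigma_{\rm SGD}=0$.

The recursion of Theorem 3 is $G$-tame once $G^2\ge c'L\Delta$.

**Theorem 4 (Limit of time-invariant filtering).** *Let $\rho\le\rho_0$ and $d\ge c'\ln(1/\rho)$. Take any $T,\eta$, any real weights $\kappa_\tau$, and $q_t=1$. Let $\hat x$ be any randomized function of $g_0,\dots,g_{T-1}$. Then some $F$ satisfying A1 has*
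$$\Pr\big[\|\nabla F(\hat x)\|^2\ge cL\Delta\rho^{4/3}\big]\ge3/8 .$$
*If also $G^2\ge L\Delta$, the recursion is $G$-tame, and $d\ge c'\ln\big(G/(\rho\sqrt{L\Delta})\big)$, then $F$ can be chosen to satisfy A3.*

Taking $\hat x$ to be a random iterate bounds $\mathrm{Err}$ from below. The theorem also covers the last iterate, weight averaging, and checkpoint selection based on the privatized gradients. All proofs are in the appendix.

## 6 Conclusion and discussion

On smooth convex objectives, a filter changes the privacy-utility exponent, and low orders suffice. In the settings above, averaging raises the exponent from 1 to $6/5$, and signed weights raise it to $4/3$. Within the scope of Theorem 4, further progress requires query points that do not come from a fixed linear filter.

**Limitations:** Theorems 3 and 4 differ by a factor $\ln^{2/3}(1/\rho)$. Theorem 2 concerns $\mathrm{Err}$ and not other output rules. Neither lower bound covers signed weights combined with the start-up correction. The upper bounds use convexity and inactive clipping. The constants are not optimized, and we make no empirical claims.

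## A Proof details for the upper bounds

Rescaling $x$ and $F$ gives $L$ and $\Delta$ any chosen values while preserving $\rho$ and $G/\sqrt{L\Delta}$. We use this in every proof.

Let $\mathbb E_t$ condition on the history before $w_t$. For $T\ge T_0$ we have $\mathbb E_tw_t=0$ and $\mathbb E_t\|w_t\|^2\le\sigma^2:=2TL\Delta\rho^2$. We omit the index $t$ where it is clear.

**Lemma 1.** *Run (3) on a 1-smooth $F$ that is bounded below. Suppose $0<\gamma\le\beta$, $\beta r=\gamma^2$, $q_t\ge1$ is nonincreasing, and $q_0\beta\le1/4$. Put $v_t=\nabla F(x_t)$ and $U_t=F(x_t)-\inf F+\frac{q_t\beta}{2r}\|\bar g_t\|^2$. Then*
$$\mathbb E_tU_{t+1}-U_t\le-\tfrac12\big(\gamma\|v_t\|^2+\beta\|\bar g_t\|^2\big)+q_t^2\gamma^2\sigma^2 .$$

*Proof.* Smoothness gives
$$\mathbb E_tF(x_{t+1})-F(x_t)\le-q\gamma\|v\|^2-q\beta\langle v,\bar g\rangle+q^2\big(\gamma^2\|v\|^2+\beta^2\|\bar g\|^2+\tfrac12\gamma^2\sigma^2\big).\tag{5}$$
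Since $q_{t+1}\le q_t$, the expected change of the last term of $U$ is at most
$$q\beta\langle v,\bar g\rangle-q\beta\|\bar g\|^2+q\gamma^2\big(\|v\|^2+\|\bar g\|^2+\tfrac12\sigma^2\big).$$
Add the two bounds and use $\gamma\le\beta\le q\beta\le1/4$. ∎

### A.1 Proof of Theorem 1

Take $L=\Delta=1$. From (4) and $T\ge100K^2$,
$$\beta r=\gamma^2,\qquad r\le\gamma\le\beta\le\tfrac1{100},\qquad\beta^2\le\tfrac{\gamma}{100},\qquad T\gamma^2\sigma^2=2K^{-1/2}.$$

**Step 1: the slow average is small.** We have $q_0\beta\le\eta\beta/\gamma\le1/50$, so Lemma 1 applies. As long as $S_t\le1/2$, we have $S_t\ge\theta+tr/2$. Since $\theta\ge1/(2\sqrt K)$,
$$\sum_{t<T}q_t^2\le\theta^{-2}+\frac2{r\theta}+4T\le9T.$$
Summing Lemma 1 gives
$$\sum_{t<T}\mathbb E\big(\gamma\|v_t\|^2+\beta\|\bar g_t\|^2\big)=O(1).\tag{6}$$

**Step 2: a second potential.** By (6), some $t_1\in[T/4,T/3]$ has $\mathbb E(\|v_{t_1}\|^2+\|\bar g_{t_1}\|^2)=O(1/K)$. Let $\ell_{t_1}$ be the tangent plane of $F$ at $x_{t_1}$. For $t\ge t_1$, average the tangent planes at *half* the rate of the filter:
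$$\ell_{t+1}=(1-\tfrac r2)\ell_t+\tfrac r2\big(F(x_t)+\langle v_t,\cdot-x_t\rangle\big).$$
Let $p_t=\nabla\ell_t$, $u_t=v_t-p_t$, $e_t=\bar g_t-p_t$ and $D_t=F(x_t)-\ell_t(x_t)$. Convexity gives $D_t\ge0$. Moreover,
$$p_{t+1}=p+\tfrac r2u,\qquad e_{t+1}=e+r(\tfrac12u-e+w).$$
Put $s=\gamma v+\beta\bar g=\gamma u+\eta p+\beta e$, so that $\mathbb E_t(x_{t+1}-x_t)=-qs$. Smoothness gives
$$D_{t+1}\le(1-\tfrac r2)\big(D+\langle u,x_{t+1}-x_t\rangle\big)+\tfrac12\|x_{t+1}-x_t\|^2 .$$
Expanding squares gives
$$\tfrac\eta r\big(\|p_{t+1}\|^2-\|p\|^2\big)\le\eta\langle p,u\rangle+\tfrac12\gamma^2\|u\|^2,$$
$$\tfrac\beta r\big(\mathbb E_t\|e_{t+1}\|^2-\|e\|^2\big)\le\beta\langle e,u\rangle-2\beta\|e\|^2+\gamma^2\big(\tfrac12\|u\|^2+2\|e\|^2+\sigma^2\big).$$
Define
$$V_t=\frac{D_t}{1-r/2}+\frac\eta r\|p_t\|^2+\frac\beta r\|e_t\|^2 .$$
For $t\ge T/4$ we have $1-S_t\le e^{-\sqrt K/4}$. So for small $\rho$, $0\le q-1\le1/(10\sqrt K)=\gamma/(10\beta)$. In particular $q^2\le 2-r$. Combining the three bounds, the terms $\eta\langle p,u\rangle$ and $\beta\langle e,u\rangle$ cancel against $-\langle u,s\rangle$:
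$$\mathbb E_tV_{t+1}-V_t\le-\tfrac r2D-\gamma\|u\|^2-2\beta\|e\|^2+(q-1)|\langle u,s\rangle|+\|s\|^2+\gamma^2\big(\|u\|^2+2\|e\|^2+2\sigma^2\big).$$
We can also write $s=\gamma u+\eta\bar g-\gamma e$. Therefore
$$(q-1)|\langle u,s\rangle|+\|s\|^2\le\tfrac\gamma4\|u\|^2+\tfrac{\gamma}{50\beta^2}\|s\|^2\le\tfrac\gamma4\|u\|^2+\tfrac{3\gamma}{50}\big(\|u\|^2+4\|\bar g\|^2+\|e\|^2\big).$$
It follows that
$$\mathbb E_tV_{t+1}-V_t\le-\tfrac r2D-\tfrac\gamma2\|u\|^2-\beta\|e\|^2+\big[\gamma\|\bar g\|^2+2\gamma^2\sigma^2\big].\tag{7}$$
By (6), the bracketed terms have total expectation $O(K^{-1/2})$.

**Step 3: summing twice.** Since $\beta/r=K$ and $D_{t_1}=0$, we have $\mathbb EV_{t_1}=O(1)$. Summing (7) gives $\sum_{t_1\le t<T}\mathbb E(rD_t+\beta\|e_t\|^2)=O(1)$.

Now $rV\le2rD+5\beta(\|e\|^2+\|\bar g\|^2)$. With (6), this gives $r\sum_{t_1\le t<T}\mathbb EV_t=O(1)$. Since $rT=\sqrt K$, some $t_2\in[T/3,T/2]$ has $\mathbb EV_{t_2}=O(K^{-1/2})$.

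Sum (7) again from $t_2$, and use $v=u+\bar g-e$ and (6). We obtain
$$\gamma\sum_{t=T/2}^{T-1}\mathbb E\|v_t\|^2=O(K^{-1/2}).$$
Since $\gamma T=K$, we conclude that $\mathrm{Err}=O(K^{-3/2})=O(\rho^{6/5})$. ∎

### A.2 Proof of Theorem 3

Take $L=1/2$ and $\Delta=1$. Set
$$A=24\ln\tfrac1\rho,\quad K=(A/\rho)^{2/3},\quad\gamma=\tfrac KT,\quad r=\tfrac AT,\quad\beta=\tfrac{\gamma^2}r,\quad\lambda=\tfrac r\beta=\tfrac{A^2}{K^2}.$$
For small $\rho$, we have $\gamma\le\beta\le1/4$ and $\lambda\le1/2$. Run (3) with $q_t=1$ on the input $g_t+\lambda(x_t-x_0)$. This is (3) for the 1-smooth function $F_\lambda=F+\frac\lambda2\|\cdot-x_0\|^2$.

Let $x^*$ minimize $F_\lambda$, and put $v=\nabla F_\lambda(x)$ and $R=F_\lambda(x)-F_\lambda(x^*)$. The point $y=x-\bar g/\lambda$ satisfies $y_{t+1}=y_t-\eta(v_t+w_t)$. So $Z=\frac r{2\eta}\|y-x^*\|^2$ obeys
$$\mathbb E_tZ_{t+1}-Z_t\le-r\langle v,x-x^*\rangle+\beta\langle v,\bar g\rangle+\gamma^2(\|v\|^2+\sigma^2).$$
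Let $W=U+R+Z$, with $U$ defined for $F_\lambda$. Lemma 1, (5) and strong convexity give
$$\mathbb E_tW_{t+1}-W_t\le-\gamma\|v\|^2-\tfrac{r}{4\lambda}\|\bar g\|^2-r\big(R+\tfrac\lambda2\|x-x^*\|^2\big)+3\gamma^2\sigma^2 .$$
Also $W\le2R+\lambda\|x-x^*\|^2+\frac3{2\lambda}\|\bar g\|^2$. Hence
$$\mathbb E_tW_{t+1}\le(1-r/6)W_t-\gamma\|v_t\|^2+3\gamma^2\sigma^2.\tag{8}$$
We have $\frac\lambda2\|x_0-x^*\|^2\le R_0\le1$, so $W_0\le3$. Iterating (8) up to $T/2$ and summing it afterwards gives
$$\gamma\sum_{t=T/2}^{T-1}\mathbb E\|v_t\|^2\le3e^{-A/12}+3K^2\rho^2.$$
Finally, $\|\nabla F(x)\|\le\|v\|+\lambda\|x-x^*\|+\lambda\|x^*-x_0\|\le2\|v\|+\sqrt{2\lambda}$. Thus $\mathrm{Err}=O(K\rho^2+A^2/K^2)$, which is the claimed rate. Tameness follows from $\|v\|^2\le2R\le W$ and $\mathbb EW_t\le3+3K^2\rho^2=O(1)$.

It remains to write this method as a filter acting on $g_t$ alone. Let $z$ denote a one-step delay, and let $\Phi(z)=\gamma+\beta rz/(1-(1-r)z)$. Eliminating $x_t-x_0$ gives (1) with
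$$\eta\sum_\tau\kappa_\tau z^\tau=\frac{(1-z)\Phi(z)}{1-z+\lambda z\Phi(z)} .$$
This filter has order at most two. It is stable, by (8) with $F=0$ and no noise.

Its gain at $z=1$ is zero. To obtain unit gain, add $\xi(1-\xi)^\tau$ to $\kappa_\tau$, which adds one stable pole. The gradients are Lipschitz and have uniformly bounded second moments. So over $T$ steps the iterates change by $O_T(\xi)$ in $L^2$, uniformly in $F$. A small $\xi>0$ therefore preserves both bounds. ∎

## B Proof details for the lower bounds

### B.1 Proof of Theorem 2

Take $L=\Delta=1$ and $x_0=0$. Constants in $\gtrsim$ and $\lesssim$ depend only on $M$.

We use objectives $F(x)=\frac1d\sum_if(\sqrt d\,x[i])$, where $f$ is convex and 1-smooth, $|f'|\le1$, and $f(0)-\inf f\le1$. These satisfy A1–A3. Each rescaled coordinate follows (1) for $f$, with noise variance $\sigma^2=T\rho^2$. It therefore suffices to treat $d=1$.

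Write $\eta_t=\eta q_t$. Then $\eta_t$ is nonincreasing and $\eta_tS_t$ is nondecreasing. We have
$$x_t=-\sum_{s<t}c_{t,s}g_s,\qquad c_{t,s}=\sum_{i=s}^{t-1}\eta_i\kappa_{i-s}\ge0,$$
and $c_{t,s}$ is nondecreasing in $t$. The doubling condition gives
$$\eta_TS_{t-s-1}\le c_{t,s}\le M^2\eta_TS_{t-s-1}\qquad(T/4\le s<t\le T).\tag{9}$$
Define the total gain $\Gamma=T\eta_TS_T$ and the local gain $\phi(j)=j\eta_TS_{j-1}$, with $\phi(0)=0$. Put $c_0=1/(4M^2)$.

The accumulated noise $Z=\max_{t\le T}|\sum_{s<t}c_{t,s}w_s|$ satisfies
$$\mathbb EZ\le7M\Gamma\rho.\tag{10}$$
To see this, split $\sum_{i<t}\eta_i\sum_{\tau\le i}\kappa_\tau w_{i-\tau}$ into blocks $2^l-1\le i<2^{l+1}-1$. For a fixed block and lag $\tau$, Doob's inequality bounds the expected maximal partial sum by $2\kappa_\tau\eta_{2^l-1}\sigma2^{l/2}$. The lags in that block have total weight at most $MS_{2^l-1}$. So the block contributes at most $2M(\Gamma/T)\sigma2^{l/2}$. Summing over $2^l\le T$ proves (10).

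**Test 1: noise.** *If $1\le j\le T/4$ and $\phi(j-1)\le c_0$, then some instance has $\mathrm{Err}\gtrsim\min\{1,\phi(j)^2\sigma^2/j\}$.*

Let $f'(x)=\max\{-1,\min\{x,1\}\}$, and fix $n\in[T/2,T)$. Shift each of $w_{n-j},\dots,w_{n-1}$ by $\sigma/\sqrt j$. The direct effect on any $x_t$ with $t\le n$ is at most
$$h=\frac{\sigma}{\sqrt j}\sum_{s=n-j}^{n-1}c_{n,s},$$
with equality at $t=n$. By (9) and doubling, $h\ge\sigma\phi(j)/(2M\sqrt j)$.

The indirect effect acts through at most $j-1$ changed gradients. By (9), their coefficients sum to at most $M^2\phi(j-1)\le1/4$. Hence no iterate up to time $n$ moves by more than $4h/3$, and $x_n$ moves by at least $2h/3$.

So $|x_n|<h/3$ cannot hold both before and after the shift. By Pinsker's inequality, the two noise laws are within total variation $1/2$. Therefore $\Pr[|x_n|\ge h/3]\ge1/4$, which proves the claim.

The other two tests use a slope that ends at a wall:
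$$f'_{\alpha,b}(x)=-\alpha+\psi(x-b),\qquad\psi(u)=\min\{u_+,1\}.$$
This is admissible when $0\le\alpha\le1/2$, $b\ge0$ and $\alpha b\le1/2$. Let $y_t=\sum_{s<t}c_{t,s}(\alpha-w_s)$ be the trajectory without the wall. Let $t_b$ be the first time that $y_t>b$. Then $x_t=y_t$ for $t\le t_b$.

**Test 2: slow progress.** *If $\rho\le\alpha\le1/2$ and $\Gamma\alpha^2\le1/(32M)$, then some instance has $\mathrm{Err}\ge\alpha^2/2$.*

Take $b=1/(2\alpha)$. By (10), $\mathbb E\max_ty_t\le8M\Gamma\alpha\le b/2$. So with probability at least $1/2$ the wall is never passed, and every gradient equals $-\alpha$.

For DPSGD these two tests suffice. If $\Gamma\le1/(32\rho)$, use Test 2 with $\alpha=\sqrt\rho$. Otherwise use Test 1 with $j=\lceil1/(4\eta)\rceil\le T/4$, where $\phi(j)^2\sigma^2/j\ge\Gamma\rho^2/4$. Both give $\mathrm{Err}\gtrsim\rho$.

For a general filter, put $K=\rho^{-4/5}$ and $k=\lfloor T/K\rfloor<T/4$. If $\phi(k)>c_0$, apply Test 1 at the first $j$ with $\phi(j)>c_0$. This gives $\mathrm{Err}\gtrsim K\rho^2=\rho^{6/5}$. If $\Gamma\le K^{3/2}/(32M)$, apply Test 2 with $\alpha=\rho^{3/5}$. One case remains.

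**Test 3: overshoot.** *If $\phi(k)\le c_0$ and $\Gamma>K^{3/2}/(32M)$, then some instance has $\mathrm{Err}\gtrsim K^{-3/2}=\rho^{6/5}$.*

Let $\bar\alpha=\max\{(2\Gamma)^{-1/2},224M^2\rho\}$ and $\ell=\bar\alpha\Gamma$. Take $\alpha=\bar\alpha$ if the first term is the maximum, and $\alpha=0$ otherwise. Draw $b$ uniformly from $[0,\ell]$. Then
$$\alpha b\le\tfrac12,\qquad\alpha\lesssim K^{-3/4},\qquad\ell\gtrsim K^{3/4}.$$

Let $Q$ be the law under which the $w_t$ have mean $\alpha-\bar\alpha$. The Gaussian likelihood ratio has second moment $\exp((\bar\alpha-\alpha)^2/\rho^2)\lesssim1$. By Cauchy–Schwarz, every event $\mathcal A$ has $\Pr[\mathcal A]\gtrsim Q[\mathcal A]^2$. We now work under $Q$, with $Z$ formed from the centered noise.

Put $\omega=\ell/(MT)$. The mean of $y_t$ increases, stays at most $\ell$, and grows by at least $\omega$ per step from time $T/2$ onward. By (10), $\mathbb E_QZ\le\ell/(32M)$.

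The levels $b\ge0$ with $t_b=t$ and $y_t-b\ge\omega/4$ form an interval of length
$$R_t=\big(\min_{s<t}(y_t-y_s)-\omega/4\big)_+ .$$
The running maximum of $y$ grows by at least $T\omega/4-2Z$ between times $T/2$ and $3T/4$. Hence
$$\sum_{T/2<t\le3T/4}\mathbb E_QR_t\ge\frac{T\omega}4-2\mathbb E_QZ-\frac{T\omega}{16}\ge\frac{\ell}{8M}.$$

Fix $0\le j\le k$. The event $y_{t+j}-y_t\ge j\omega$ has probability at least $1/2$. Because the weights are nonnegative, both its indicator and $R_t$ are nonincreasing in every $w_s$. Harris's inequality (1960) states that square-integrable nonincreasing functions of independent variables are nonnegatively correlated. So imposing this event keeps at least half of $\mathbb E_QR_t$.

The crossed levels above $\ell$ have total length at most $Z$. Discarding them, we get
$$Q\big[\,T/2<t_b\le3T/4,\ \ y_{t_b+j}-b\ge(j+1)\omega/4\,\big]\ge\frac1{16M}-\frac1{32M}=\frac1{32M}.$$
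Consequently, with $Q$-probability at least $1/(64M)$, this event holds for at least a fraction $1/(64M)$ of the integers $j\in[k/2,k]$. Call that event $\mathcal A$. Then $\Pr[\mathcal A]\gtrsim1$.

On $\mathcal A$, let $\|\cdot\|_I$ be the Euclidean norm over the times $I=\{t_b,\dots,t_b+k\}\subset[T/2,T)$. Since $(k+1)\omega\ge\ell/(MK)\gtrsim K^{-1/4}$,
$$\|\psi(y-b)\|_I\gtrsim\sqrt{k+1}\,K^{-1/4}.$$
On $I$ we have $y_t-x_t=\sum_{t_b\le s<t}c_{t,s}\psi(x_s-b)$. By (9), this matrix has operator norm at most $M^2\phi(k)\le1/4$. As $\psi$ is 1-Lipschitz, $\|\psi(y-b)\|_I\le\frac54\|\psi(x-b)\|_I$.

For small $\rho$, $\alpha$ is negligible next to $K^{-1/4}$. So on $\mathcal A$,
$$\|f'_{\alpha,b}(x)\|_I^2\gtrsim(k+1)K^{-1/2}\ge TK^{-3/2}.$$
Thus $\mathrm{Err}\gtrsim K^{-3/2}$ on average over $b$, and hence for some $b$. ∎

### B.2 Proof of Theorem 4

Take $L=2$ and $\Delta=1$, and write $d\sigma_{\rm DP}^2=T\mu^2$ with $\mu=\sqrt2\rho$. Set
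$$K=(60\mu)^{-2/3},\qquad\alpha=\frac1{60K},\qquad\text{so that}\quad\alpha^2=K\mu^2=\Theta(\rho^{4/3}).$$
Define the formal power series
$$\Psi(z)=\frac{\eta z}{1-z}\sum_\tau\kappa_\tau z^\tau,\qquad H_\lambda=\frac{\lambda\Psi}{1+\lambda\Psi}=\sum_{j\ge1}h_j(\lambda)z^j .$$
On the scalar function $\lambda x^2/2$, solving (1) gives the gradient
$$\lambda x_t=\lambda x_0\,e_t(\lambda)-\sum_{j=1}^th_j(\lambda)w_{t-j},\qquad e_t=1-\sum_{j\le t}h_j .\tag{11}$$
Each $e_t$ is a polynomial with $e_t(0)=1$. Its degree can be as large as $t$. The next lemma shows that low noise amplification makes it behave, near zero, like a polynomial of degree $O(K)$.

**Lemma 2.** *Let $K$ be large, $A=4\ln K$ and $\lambda_\circ=A^2/(27K^2)$. Suppose $n\ge1$ and $\sum_{j\le n}h_j(\lambda)^2\le K/n$ for all $\lambda\in(0,1]$. Then $|e_t(\lambda)|\le K^9$ for all $t\le n$ and all complex $\lambda$ with $|\lambda|\le\lambda_\circ$.*

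*Proof.* Let $P_\lambda$ be the truncation of $H_\lambda$ to degree $n$, and let $P=P_1$. For $\lambda\in(0,1]$, the coefficients of $P_\lambda$ have $\ell_1$ norm at most $\sqrt K$.

We have the identity $(1-(1-\lambda)H_1)H_\lambda=\lambda H_1$. So $(1-(1-\lambda)P)P_\lambda-\lambda P$ consists of the terms of $-(1-\lambda)PP_\lambda$ of degree above $n$. For $|z|\le1$, its modulus is at most $K|z|^n$. If $P(z)=u>1$ is real, the choice $\lambda=1-1/u$ therefore gives $u-1\le K|z|^n$.

Consequently $J(s)=1+K^{-3}-P(e^{-s/n})$ avoids $(-\infty,0]$ on the half-plane $\operatorname{Re}s>A$. There, $\operatorname{Re}\sqrt J$ is positive and harmonic.

On the line $\operatorname{Re}s=2K$, Cauchy–Schwarz gives
$$|P|^2\le\frac Kn\cdot\frac1{e^{4K/n}-1}\le\frac14,$$
so $\operatorname{Re}\sqrt J\ge1/\sqrt2$. Harnack's inequality says that a positive harmonic function on a half-plane, divided by the distance to the boundary, is nonincreasing along inward normals. On $\operatorname{Re}s=2A$ this gives $\operatorname{Re}\sqrt J\ge A/(2\sqrt2K)$, and hence $|J|\ge A^2/(8K^2)$.

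The polynomial $1+K^{-3}-P$ has no zero in the disk $|z|\le e^{-2A/n}$. By the minimum modulus principle,
$$|1-P|\ge\frac{A^2}{8K^2}-K^{-3}\ge3\lambda_\circ$$
throughout that disk. For complex $|\lambda|\le\lambda_\circ\le1/3$, it follows that
$$|1-(1-\lambda)P|=|(1-\lambda)(1-P)+\lambda|\ge\lambda_\circ .$$
Thus $\lambda P/(1-(1-\lambda)P)$ is analytic on the disk and bounded in modulus by $|P|$. Its Taylor coefficients up to degree $n$ are the $h_j(\lambda)$. Parseval's identity gives $\sum_{j\le n}|h_j(\lambda)|^2\le e^{4A}K/n$. Hence $|e_t(\lambda)|\le1+e^{2A}\sqrt K\le K^9$. ∎

Let $n\in\{0,\dots,T\}$ be the largest integer with $\sum_{j\le n}h_j(\lambda)^2\le K/T$ for all $\lambda\in(0,1]$. If $n<T$, let $\lambda_*\in(0,1]$ violate this bound at $n+1$. Otherwise put $\lambda_*=1$.

**Step 1: the bias is large up to time $n$.** Let $m=\lceil15\ln K\rceil$ and $\Lambda=\lambda_\circ/2$. For $t\le n$, Lemma 2 and Cauchy's estimates show that $e_t$ is within $K^92^{-m}\le1/K$ of its degree-$m$ Taylor polynomial on $[0,\Lambda]$. This is trivial if $n=0$.

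For $i=0,\dots,m$, put $u_i=\cos\frac{i\pi}{2m+1}$ and $\lambda_i=\Lambda u_i^2$. Lagrange interpolation gives $p(0)=\sum_il_ip(\lambda_i)$ for all $p$ of degree at most $m$, and the $l_i$ alternate in sign.

Apply this to $p(\Lambda u^2)=\mathsf T_{2m+1}(u)/u$, where $\mathsf T_{2m+1}$ is the Chebyshev polynomial. We get $\sum_i|l_i|/u_i=2m+1$. So the weights $\pi_i=|l_i|/((2m+1)u_i)$ sum to one, and $p(0)=1$ implies $\sum_i\pi_iu_i|p(\lambda_i)|\ge1/(2m+1)$. By Cauchy–Schwarz, for large $K$,
$$\Big(\sum_i\pi_i\lambda_ie_t(\lambda_i)^2\Big)^{1/2}\ge\sqrt\Lambda\Big(\frac1{2m+1}-\frac1K\Big)\ge\alpha\qquad(t\le n).\tag{12}$$

**Step 2: one quadratic that is hard at every time.** After translating the origin, take $F_0(x)=\frac12x^\top\mathbf Hx$ with $\mathbf H$ diagonal, as follows.

- There are $m+1$ coordinates with curvatures $\lambda_i$ and initial values $\sqrt{\pi_i/\lambda_i}$.
- One coordinate, with unit vector $\mathbf e$, has curvature 1 and initial value 0.
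- The remaining coordinates, at least $d/2$ of them, have curvature $\lambda_*$ and initial value 0.

Then $F_0(x_0)=1/2$. By (11), $v_t=\nabla F_0(x_t)$ has independent Gaussian coordinates.

For $t\le n$, its mean has norm at least $\alpha$ by (12), and each variance is at most $K\mu^2/d=\alpha^2/d$. Projecting on the mean gives $\Pr[\|v_t\|<\alpha/2]\le e^{-d/8}$.

For $t>n$, at least $d/2$ coordinates are centered with variance above $\alpha^2/d$. We apply the bound $\Pr[\chi^2_k\le k/2]\le e^{-k/16}$ to them. In both cases,
$$\Pr[\|v_t\|<\alpha/2]\le e^{-d/32}.\tag{13}$$

**Step 3: hiding the minimizer.** Fix a smooth cutoff $\zeta$ equal to 1 on $[0,1/4]$ and 0 on $[1/2,\infty)$. Put
$$\varphi(v)=c_1\alpha\langle\mathbf e,v\rangle\,\zeta(\|v\|/\alpha),\qquad F_\pm(x)=F_0(x)\pm\varphi(\mathbf Hx).$$
For a small absolute $c_1\le1/8$, we have $|\varphi|\le1/4$, $\|\nabla\varphi\|\le\alpha/8$ and $\|\nabla^2\varphi\|\le1$. Then
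$$0\preceq\mathbf H-\mathbf H^2\preceq\nabla^2F_\pm\preceq\mathbf H+\mathbf H^2\preceq2I,$$
so both functions satisfy A1.

If $\|\mathbf Hx\|\ge\alpha/4$, both gradients at $x$ have norm at least $\alpha/8$. Otherwise they differ by $2c_1\alpha\mathbf e$. Hence
$$\max_\pm\|\nabla F_\pm(x)\|\ge c_1\alpha\quad\text{for every }x.\tag{14}$$

Let $\mathbb P_0$ and $\mathbb P_\pm$ be the laws of $(g_0,\dots,g_{T-1},\hat x)$ under the three objectives. The chain rule and (13) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)=\sum_{t<T}\frac{\mathbb E_0\|\nabla F_\pm(x_t)-\nabla F_0(x_t)\|^2}{2\sigma_{\rm DP}^2}\le Kd\,e^{-d/32}\le\frac1{64}$$
when $d\ge c'\ln(1/\rho)$. The horizon $T$ cancels in this bound.

By (14), for one of the two signs, the event $\|\nabla F_\pm(\hat x)\|\ge c_1\alpha$ has $\mathbb P_0$-probability at least $1/2$. By Pinsker's inequality, its $\mathbb P_\pm$-probability is at least $3/8$. This proves the first claim.

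**Step 4: bounded gradients.** Replace $F_\pm$ by $\tilde F_\pm(x)=\inf_y\{F_\pm(y)+G\|x-y\|\}$. Its conjugate is $F_\pm^*$ restricted to the ball of radius $G$, so it satisfies A1 and A3. Its gradient equals $\nabla F_\pm$ where $\|\nabla F_\pm\|\le G$, and has norm $G$ elsewhere. Thus (14) still holds.

Tameness for $F_0$ gives $\mathbb E_0\|v_t\|^2\le G^2/4$. Tameness for isotropic quadratics bounds each coordinate variance of $v_t$ by $G^2/(4d)$. Gaussian concentration then gives $\mathbb P_0[\|v_t\|>G]\le e^{-d/2}$.

On that event, $\|\nabla\tilde F_\pm(x_t)-v_t\|\le2\|v_t\|$. Use Cauchy–Schwarz and the Gaussian bound $\mathbb E\|v_t\|^4\le3(\mathbb E\|v_t\|^2)^2$. The divergence grows by at most $dG^2e^{-d/4}/\mu^2$, which is at most $1/64$ under the stated condition on $d$. The total divergence is at most $1/32$, so Pinsker's inequality again gives probability at least $3/8$. ∎
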